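# Final State Observability for Subordinated Heat Semigroups: a Necessary Criterion and Examples with a Minimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gallaun, Meichsner and Seifert showed that the semigroup generated by $-g(\sqrt{-\Delta})$ is observable from thick sets if $g(\lambda)/\lambda$ increases and $1/g$ is integrable at infinity. We study how far this can be improved in $L_2$, on $\mathbb R^n$ and on smooth bounded domains. For non-dense observation sets and a class of holomorphic symbols containing $\lambda\ln^s(1+\lambda)$, $s\ge0$, we prove that integrability is necessary and that their cost bound is optimal up to constants. For general complete Bernstein functions of the Laplacian, integrability is not necessary. Lacunary sums of resolvents, whose symbols may exceed linear growth arbitrarily slowly, give observability in every time from uniform neighbourhoods of thick sets. At exactly linear growth, and for non-dense sets of this kind, there is a positive and finite minimal time. We determine it exactly when the unobserved set is a finite union of disjoint closed balls.

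## 1 Introduction

Let $\Omega$ be $\mathbb R^n$ or a bounded domain with smooth boundary, and let $H=-\Delta$ in $L_2(\Omega)$, with Dirichlet conditions in the second case. Given a continuous function $g\colon[0,\infty)\to[0,\infty)$, put $S(t):=e^{-tg(\sqrt H)}$. This semigroup solves
$$\dot x(t)=-g(\sqrt H)x(t)\quad(t>0),$$
and we observe the state on a non-empty measurable set $E\subseteq\Omega$. For $T>0$ and $r\in[1,\infty]$, the *final state observability estimate* reads
$$\forall x\in L_2(\Omega):\quad \|S(T)x\|\le C_{\rm obs}\,\|1_ES(\cdot)x\|_{L_r((0,T);L_2(\Omega))}.\tag{OBS}$$
For $r=2$ it is equivalent to null-controllability from $E$ in time $T$. Let $C_{\rm obs}(T)\le\infty$ be the best constant, and call
$$T_*:=\inf\{T>0: C_{\rm obs}(T)<\infty\}\in[0,\infty]$$
the *minimal time*. Our results hold for every $r$, because we prove the positive ones for $r=1$ and the negative ones for $r=\infty$. If $g(\lambda)=\varphi(\lambda^2)$ for a Bernstein function $\varphi$, then $S$ is subordinated to the heat semigroup.

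The usual route to (OBS) starts from an *uncertainty principle* for $P_\lambda:=1_{[0,\lambda]}(\sqrt H)$:
$$\forall\lambda>0,\ x\in L_2(\Omega):\quad\|P_\lambda x\|\le d_0e^{d_1\lambda}\|1_EP_\lambda x\|.\tag{UP}$$
This holds if $\Omega$ is bounded and $E$ has interior points [LZ98, JL99]. It also holds if $\Omega=\mathbb R^n$ and $E$ is thick, that is, fills a fixed proportion of every cube of some fixed size [Kov01].

Improving on Duyckaerts and Miller [DM12], Gallaun, Meichsner and Seifert [GMS22, Theorem 2.1] obtained the following. If (UP) holds, $g(\lambda)/\lambda$ is positive and increasing, and
$$\Theta(\lambda):=\int_\lambda^\infty\frac{ds}{g(s)}<\infty\quad(\lambda>0),\tag{INT}$$
then $T_*=0$, and for small $T$
$$C_{\rm obs}(T)\le CT^{-1}\exp\bigl(C\,\Theta^{-1}(cT)\bigr).\tag{1.1}$$

The negative results known to us concern symbols of at most linear growth. Observability from non-dense sets fails for a large class of holomorphic symbols with $g(\lambda)=o(\lambda)$ [Koe20, AK22]. It also fails for $g(\lambda)=\lambda$ on the circle and on the line [Koe17, Lis22, HK25]. For scalar controls in one dimension, Müntz's theorem gives an obstruction when $\sum_k1/g(k)=\infty$ [MZ06, Mil06], but that argument does not apply to interior observation. Alphonse and Koenig [AK22] prove observability for weakly dissipative symbols from sets which are thick at all scales, and hence dense. They also ask which symbols are observable from all thick sets.

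We treat the range between linear growth and (INT). It turns out that growth alone does not decide observability there. For example, let $\Omega=\mathbb R^n$, let $E$ be the complement of a closed ball of radius $\rho$, and let $q>1$. The symbol $g(\lambda)=\lambda$ has $T_*=\infty$. We shall see that the symbol
$$g(\lambda)=\sum_{k\ge0}\frac{q^k\lambda^2}{\lambda^2+q^{2k}},$$
which is comparable to $\lambda$ at infinity, has $T_*=\kappa_q\rho$. The constant $\kappa_q\in(0,\infty)$ is given by a planar Dirichlet problem and does not depend on $n$.

Positive minimal times are known for pointwise observation [Dol73] and for degenerate equations [BCG14]. We know of no earlier example for a subordinate Brownian motion observed on an open set.

Section 2 proves the necessity of (INT) and the optimality of (1.1) for a class of holomorphic symbols. Section 3 contains the main result, on lacunary Bernstein functions. Section 4 derives the exact minimal time and compares the two classes at a prescribed growth rate.

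Throughout, "increasing" is meant in the weak sense, and $c,C$ are positive constants which may change from line to line. We put
$$\rho(E):=\sup_{y\in\Omega}\operatorname{dist}(y,E),\qquad E_\delta:=\{y\in\Omega:\operatorname{dist}(y,\Omega\setminus E)>\delta\}.$$
Thus $\rho(E)>0$ means that $E$ is not dense. We call $E$ *solid* if $E_\delta$ satisfies (UP) for some $\delta>0$. Examples are sets with interior points in a bounded $\Omega$, and uniform neighbourhoods of thick sets in $\mathbb R^n$.

## 2 A Necessary Criterion for Final State Observability

Write $\mathbb C_+:=\{\operatorname{Re}z>0\}$. The following theorem is a converse to the result of [GMS22] quoted above.

**Theorem 2.1.** *Let $g$ be continuous on $\overline{\mathbb C_+}$, holomorphic in $\mathbb C_+$ and positive on $(0,\infty)$, with $g(\lambda)/\lambda$ increasing. Assume that there are $m,r_0\ge1$ such that*
$$|zg'(z)|\le m|g(z)|\quad(z\in\mathbb C_+,\ |z|\ge r_0),\qquad \operatorname{Re}g(is)\le0\quad(s\in\mathbb R,\ |s|\ge r_0).\tag{2.1}$$
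*Let $\rho(E)>0$.*

*(a) If (INT) fails, then $T_*=\infty$.*

*(b) If (INT) holds, then $C_{\rm obs}(T)\ge\exp\bigl(c\,\Theta^{-1}(CT)\bigr)$ for all small $T$.*

Within this class of symbols, the answer to the question of Alphonse and Koenig is therefore (INT). We give two families of examples before the proof.

**Example 2.2.** A *complete Bernstein function* is a function
$$\ell(z)=a+bz+\int_{(0,\infty)}\frac z{z+s}\,\nu(ds)$$
with $a,b\ge0$, $\nu\ge0$ and $\int(1+s)^{-1}\nu(ds)<\infty$. Equivalently, $\ell$ is holomorphic off $(-\infty,0]$, non-negative on $(0,\infty)$, and maps the upper half-plane into its closure [SSV12, Theorem 6.2].

Let $\ell\ne0$ be such a function and put $g(z):=z\ell(z)$. Since $0\le\arg\ell(z)\le\arg z$ in the upper half-plane, $\varphi(\mu):=g(\sqrt\mu)$ is again a complete Bernstein function, and $\operatorname{Re}g(is)\le0$. For $z\in\mathbb C_+$, all terms in the representation of $\ell(z)$ lie in one quadrant. Hence
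$$|z\ell'(z)|\le b|z|+\int\Bigl|\frac z{z+s}\Bigr|\,\nu(ds)\le\sqrt2\,|\ell(z)|,$$
and Theorem 2.1 applies.

**Example 2.3.** Let $l(z):=\ln(1+z)$. For $s,s'\ge0$, the function $g(z)=z\,l(z)^s\,l(l(z))^{s'}$ satisfies (2.1). Indeed, $zg'(z)/g(z)\to1$ at infinity, and along the positive imaginary axis $\arg g$ is at least $\pi/2$ and tends to $\pi/2$. If $E$ is not dense and satisfies (UP), then Theorem 2.1 and (1.1) give the following.

| $g(\lambda)$ | Conclusion |
|---|---|
| $\lambda\,l(\lambda)^s$, $0\le s\le1$ | $T_*=\infty$ |
| $\lambda\,l(\lambda)^s$, $s>1$ | $\ln\ln C_{\rm obs}(T)\asymp T^{-1/(s-1)}$ as $T\to0$ |
| $\lambda\,l(\lambda)\,l(l(\lambda))^s$, $s>1$ | $\ln\ln\ln C_{\rm obs}(T)\asymp T^{-1/(s-1)}$ as $T\to0$ |

So the iterated exponentials arising from [GMS22, Example 2.5] cannot be avoided. In the February 2022 version of that paper, the last row of the table lacks the factor $l(\lambda)$. Without it, (INT) fails and $T_*=\infty$.

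We shall use finite propagation speed: $\cos(s\sqrt H)$ enlarges supports by at most $|s|$. Put
$$\beta(\mu):=\operatorname{Re}\sqrt{-\mu}=|\operatorname{Im}\sqrt\mu|\quad(\mu\in\mathbb C).$$
This function is subharmonic on $\mathbb C$, and it is positive and harmonic off $[0,\infty)$. The next lemma is standard, cf. [CGT82].

**Lemma 2.4.** *Let $0<d<\rho(E)$. There are unit vectors $f_\lambda\in L_2(\Omega)$, $\lambda\ge1$, such that*
$$\|1_E(H-\mu)^{-1}f_\lambda\|\le\beta(\mu)^{-2}e^{-d\beta(\mu)}\quad(\mu\notin[0,\infty)),\tag{2.2}$$
*and, for every interval $I$ containing $1$ in its interior,*
$$\|1_{\lambda I}(\sqrt H)f_\lambda\|\to1\quad(\lambda\to\infty).\tag{2.3}$$

*Proof.* Take a unit vector $f\in C_c^\infty(\Omega)$ whose support has distance more than $d$ from $E$, and put $f_\lambda(y):=e^{i\lambda y_1}f(y)$. Then (2.2) follows from finite propagation speed and
$$(H-\mu)^{-1}=\frac1{\sqrt{-\mu}}\int_0^\infty e^{-s\sqrt{-\mu}}\cos(s\sqrt H)\,ds.$$
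Since $\|(H-\lambda^2)f_\lambda\|\le C\lambda$, Chebyshev's inequality gives (2.3). ∎

*Proof of Theorem 2.1.* We test (OBS) with Müntz-type products of the generator applied to $f_\lambda$. Fix $d\in(0,\rho(E))$.

*Step 1. Estimates for the symbol.* By (2.1), $g$ has no zeros in $\mathbb C_+\cap\{|z|\ge r_0\}$. Integrate $g'/g$ along circles and along the real axis, and use the monotonicity of $g(\lambda)/\lambda$. For $|z|,\lambda,s\ge r_0$ this yields
$$|g(z)|\asymp g(|z|),\qquad|\arg g(z)|\le m|\arg z|,\qquad\frac{g(\lambda)}{g(s)}\le\max\Bigl\{\frac\lambda s,\Bigl(\frac\lambda s\Bigr)^m\Bigr\}.\tag{2.4}$$
In particular, $c|z|\le|g(z)|\le C|z|^m$ there.

Fix $\omega>1+\max_{|z|\le r_0}|g(z)|$. By the second condition in (2.1), the closed set $\{\operatorname{Re}g\ge\omega-1\}$ lies in $\mathbb C_+\cap\{|z|>r_0\}$. Let
$$Z:=\{z:\omega-1\le\operatorname{Re}g(z)\le\omega\}.$$
By (2.4), $\operatorname{Re}g\to\infty$ in the sector $|\arg z|\le1/m$. So there are $c_0,r_1>0$ with $|\operatorname{Im}z|\ge c_0|z|$ for all $z\in Z$ with $|z|\ge r_1$.

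For $h\ge r_0$ with $g(h)\ge1$ and $N\in\mathbb N$, define
$$\Pi_N(w):=\prod_{j=1}^N\Bigl(1+\frac{w-\omega}{g(jh)}\Bigr).$$
For $z\in Z$, each factor of $\Pi_N(g(z))$ has real part in $[0,1]$. Hence (2.4) gives
$$\ln|\Pi_N(g(z))|\le\frac12\int_0^\infty\ln\Bigl(1+C\max\Bigl\{\frac{|z|}{sh},\Bigl(\frac{|z|}{sh}\Bigr)^m\Bigr\}^2\Bigr)ds=\frac{C_1|z|}h,$$
where $C_1$ does not depend on $h$ or $N$. We fix $h$ so large that $C_1/h<c_0d$.

*Step 2. States with bounded observation.* Let $\chi\in C^\infty(\mathbb R)$ vanish on $(-\infty,\omega-1]$ and equal $1$ on $[\omega,\infty)$. For $\eta>0$ and $t\ge0$, let
$$F_t:=\chi(\operatorname{Re}g)\,\Pi_N(g)\,e^{-tg-\eta\sqrt g}$$
on $\{\operatorname{Re}g\ge\omega-1\}$, and $F_t:=0$ elsewhere in $\mathbb C$. Then $F_t$ is smooth, and both $F_t$ and $\bar\partial F_t$ decay faster than any power. Uniformly in $t,\eta,N$, we have
$$|\bar\partial F_t(z)|\le C|z|^me^{C_1|z|/h}1_Z(z).$$
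Adding the Cauchy–Pompeiu formulas at $\lambda\ge0$ and at $-\lambda$, where $F_t$ vanishes, we obtain
$$F_t(\lambda)=\frac1\pi\int_Z\bar\partial F_t(z)\,\frac{2z}{\lambda^2-z^2}\,dA(z).$$
The integral over $|z|\le r_1$ is a function of $\lambda$ which is bounded uniformly in all parameters. In the remaining integral we substitute $H$ for $\lambda^2$ and use (2.2), noting that $\beta(z^2)\ge c_0|z|$. Thus $x:=F_0(\sqrt H)f_\lambda$ satisfies
$$\sup_{t\ge0}\|1_ES(t)x\|=\sup_{t\ge0}\|1_EF_t(\sqrt H)f_\lambda\|\le C,\tag{2.5}$$
uniformly in $\eta$, $N$ and $\lambda$.

*Step 3. The final state.* Let $\lambda\ge h$ be so large that $g(\lambda/2)\ge2\omega$ and that the norm in (2.3), for $I=[1/2,2]$, is at least $1/2$. For $w\in J:=[g(\lambda/2),g(2\lambda)]$, the inequality $\ln(1+u)\ge u/2$ on $[0,1]$ gives
$$\ln\Pi_N(w)\ge\frac w4\Sigma_N,\qquad\Sigma_N:=\sum_{2\lambda/h\le j\le N}\frac1{g(jh)}.$$
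Moreover, $\lim_N\Sigma_N\ge\Theta(3\lambda)/h$. Insert $x$ into (OBS), use (2.5), and let $\eta\to0$. We find
$$\min_{w\in J}\exp\bigl(w(\Sigma_N/4-T)\bigr)\le C\,C_{\rm obs}(T).$$
If (INT) fails, letting $N\to\infty$ proves (a).

Otherwise, for small $T$ we choose $\lambda$ with $\Theta(3\lambda)=8hT$. Then (2.4) gives
$$\ln\bigl(C\,C_{\rm obs}(T)\bigr)\ge\frac{g(\lambda/2)\,\Theta(3\lambda)}{8h}\ge\frac{3\lambda\,g(\lambda/2)}{8h\,g(6\lambda)}\ge c\lambda,$$
which proves (b). ∎

## 3 Minimal Times for Subordinated Semigroups

Let $q>1$, and let $(L_k)_{k\ge0}$ be a positive increasing sequence with $\sum_kL_kq^{-k}<\infty$. Put $L_\infty:=\lim_kL_k\in(0,\infty]$. In this section $S(t)=e^{-t\varphi(H)}$, where $\varphi$ is the complete Bernstein function
$$\varphi(\mu):=\sum_{k\ge0}L_k\,\frac{q^k\mu}{\mu+q^{2k}}.\tag{3.1}$$

We describe the minimal time through the self-similar function
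$$\Phi(\mu):=\sum_{k\in\mathbb Z}\frac{q^k\mu}{\mu+q^{2k}},$$
which is meromorphic on $\mathbb C^*:=\mathbb C\setminus\{0\}$. Call a function $u$ *homogeneous* if $u(q^2\mu)=q\,u(\mu)$. Both $\Phi$ and $\beta$ are homogeneous. Let $D$ be the set of points at which $\Phi$ is finite and $\operatorname{Re}\Phi>0$. Its closure and boundary are taken in $\mathbb C^*$.

**Lemma 3.1.** *There is $r_0\in(1,q^2)$ such that the annulus $A:=\{r_0q^{-2}<|\mu|<r_0\}$ satisfies $\partial A\subset D$. The set $K:=A\setminus D$ is a closed Jordan domain with analytic boundary, contained in $\{\operatorname{Re}\mu<0\}$. Its interior is $K^\circ=A\cap\{\operatorname{Re}\Phi<0\}$, and $-1\in\partial K$. In particular, $D=\mathbb C^*\setminus\bigcup_{k\in\mathbb Z}q^{2k}K$ is connected.*

*Proof.* For $|\mu|=1$ and $b=q^k$ with $k\ge1$, the terms of index $\pm k$ satisfy
$$\operatorname{Re}\Bigl(\frac{b\mu}{\mu+b^2}+\frac{b^{-1}\mu}{\mu+b^{-2}}\Bigr)=\frac{(b+b^3)(1+\operatorname{Re}\mu)}{|\mu+b^2|^2}\ge0.$$
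The term of index $0$ has real part greater than $1/2$ for $|\mu|>1$. By continuity of the sum of the other terms, $\operatorname{Re}\Phi>0$ on $|\mu|=r_0$ if $r_0>1$ is close to $1$. By homogeneity, $\partial A\subset D$.

The only pole in $A$ is the simple pole $-1$. By the argument principle, $\Phi$ takes each value in $\{\operatorname{Re}w\le0\}\cup\{\infty\}$ exactly once in $A$, counting multiplicity. So $\Phi$ maps the compact set $K$ homeomorphically onto this closed spherical disc, and it is locally conformal at each point of $K$.

Finally, every term of $\Phi$ has positive real part if $\operatorname{Re}\mu\ge0$. ∎

The next lemma is where the poles matter. For the symbol $\sqrt\mu$ the corresponding domain is $\mathbb C\setminus(-\infty,0]$, and there $\beta$ has no harmonic majorant. We refer to [AG01] for the potential theory used in the proof.

**Lemma 3.2.** *There is a unique continuous homogeneous function $V\colon\overline D\to(0,\infty)$ which is harmonic in $D$ and equals $\beta$ on $\partial D$. It satisfies $V\ge\beta$.*

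*Proof.* Let $v$ be the bounded harmonic function in $D$ with boundary values $\beta$ on $\partial K$ and $0$ on $\partial D\setminus\partial K$. We claim that
$$V(\mu):=\sum_{k\in\mathbb Z}q^kv(q^{-2k}\mu)$$
converges.

Fix $b>\max_{\partial A}\operatorname{Re}\Phi$, and define $u:=\min\{\operatorname{Re}\Phi,bq^k\}$ on $D\cap q^{2k}\overline A$. Near the boundary circles $u=\operatorname{Re}\Phi$, so $u$ is positive, homogeneous and superharmonic in $D$. Since $\Phi(\mu)\to+\infty$ as $\mu\uparrow-1$, the non-constant function $u$ is constant on some open set. Hence it is not harmonic, and by homogeneity its Riesz measure charges a compact subset of $D\cap A$.

Let $p>0$ be the Green potential in $D$ of the Riesz measure restricted to this compact set. The Green function of $D$ is invariant under $\mu\mapsto q^2\mu$. The Riesz decomposition theorem therefore gives
$$\sum_{k\in\mathbb Z}q^kp(q^{-2k}\mu)\le u(\mu)<\infty\quad(\mu\in D).$$
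We have $v\le Cp$ on $\partial A$. By the maximum principle the same holds on $D\setminus A$, since $v$ is bounded and $\{0,\infty\}$ is polar. Thus the series for $V$ converges in $D$, and by Harnack's theorem it does so locally uniformly. The terms with $k\ne0$ vanish on $\partial K$, so the maximum principle gives uniform convergence on $\overline D\cap\overline A$. This proves existence.

Now let $w$ be continuous and homogeneous on $\overline D$, subharmonic in $D$, and equal to $\beta$ on $\partial D$. By homogeneity, $w/V$ attains a maximum $\theta$. If $\theta>1$, then $w-\theta V\le0$ has a zero in $D$, so it vanishes identically. This contradicts its boundary values, and hence $w\le V$. This comparison gives both uniqueness and $\beta\le V$. ∎

We now define
$$\kappa_q:=\max_{\mu>0}\frac{V(\mu)}{\Phi(\mu)}\in(0,\infty).$$
Further, let $\sigma(E)\in[0,\infty]$ be the infimum of all $s_0>0$ for which there are $\delta,C>0$ such that
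$$\forall v\in L_2(\Omega):\quad\|v\|\le C\sup_{0\le s\le s_0}\|1_{E_\delta}\cos(s\sqrt H)v\|.\tag{3.2}$$

**Theorem 3.3.** *Let $\varphi$ be as in (3.1).*

*(a) If $E$ is solid, then $T_*\le C/L_\infty$, where $C$ depends only on $q$, $\Omega$ and $E$. In particular, $T_*=0$ if $L_\infty=\infty$.*

*(b) If $L_\infty<\infty$, then*
$$\frac{\kappa_q}{L_\infty}\,\rho(E)\le T_*\le\frac{\kappa_q}{L_\infty}\,\sigma(E).$$

For the upper bounds, we recover $(H-\zeta)^{-1}$ on $E_\delta$ from the observation at points $\zeta$ where $\operatorname{Re}\varphi(\zeta)<0$. Cauchy's formula then gives access to functions of $H$ whose poles lie in that region. We first construct such functions.

**Lemma 3.4.** *Let $\varepsilon\in(0,1)$. There are $\tau>0$ and a rational function $R$, with $R(0)=1$ and all finite zeros and poles in $K^\circ$, such that the functions*
$$U_\alpha(\mu):=\tau\sum_{k\in\mathbb Z}q^{\alpha k}\ln|R(q^{-2k}\mu)|\quad(1\le\alpha<2)$$
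*satisfy $|U_1-V|<\varepsilon V$ on $\overline D$.*

*Proof.* The function $V-\beta$ vanishes on the analytic curve $\partial K$. By reflection, $V$ continues harmonically across $\partial K$. Using a cut-off inside $K$, we extend $V$ to a smooth homogeneous function on $\mathbb C^*$ such that $1_A\Delta V$ is supported in a compact set $K'\subset K^\circ$. Put
$$W(\mu):=\frac1{2\pi}\int_{K'}\ln|1-\mu/\zeta|\,\Delta V(\zeta)\,d^2\zeta.$$
Then $|W(\mu)|\le C\ln(1+|\mu|)$. The difference $V(\mu)-\sum_kq^kW(q^{-2k}\mu)$ is harmonic on $\mathbb C^*$ and homogeneous, hence $O(|\mu|^{1/2})$. Its singularity at $0$ is removable, and it vanishes by Liouville's theorem.

For $\mu\notin K^\circ$ and $\zeta$ near $K'$, both $\ln|1-\mu/\zeta|$ and its gradient in $\zeta$ are $O(\ln(1+|\mu|))$. Replace the integral by a Riemann sum, and round the weights to integer multiples of a small $\tau$. For any $\varepsilon'>0$, this produces $R(\mu)=\prod_j(1-\mu/\zeta_j)^{n_j}$ with $n_j\in\mathbb Z$, $\zeta_j\in K'$ and
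$$\bigl|W(\mu)-\tau\ln|R(\mu)|\bigr|\le\varepsilon'\ln(1+|\mu|)\quad(\mu\notin K^\circ).$$
The assertion follows because $\sum_kq^k\ln(1+q^{-2k}|\mu|)\le C|\mu|^{1/2}\le CV(\mu)$ on $\overline D$. ∎

Given $\varepsilon$, choose smooth Jordan curves $\Gamma^-\subset K^\circ$ around the zeros and poles of $R$, and $\Gamma^+\subset A\cap D\cap\{\operatorname{Re}\mu<0\}$ around $K$. Write $\Gamma_k^\pm:=q^{2k}\Gamma^\pm$. Let $D'\supset\overline D$ be $\mathbb C^*$ with the interiors of all curves $\Gamma_k^-$, $k\in\mathbb Z$, removed.

On $\overline D$ we have $U_1>(1-\varepsilon)\beta$, and on $\partial D$ we have $U_1<(1+\varepsilon)\beta$. Also $U_\alpha(q^2\mu)=q^\alpha U_\alpha(\mu)$, and $U_\alpha(\mu)$ is continuous in $(\alpha,\mu)\in[1,2)\times D'$. We can therefore take the curves so close to $\partial K$, and then $\alpha\in(1,2)$ so close to $1$, that
$$U_1\ge(1-\varepsilon)\beta+c|\mu|^{1/2}\quad\text{and}\quad U_\alpha\asymp|\mu|^{\alpha/2}\quad\text{on }D',\tag{3.3}$$
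$$U_1\le(1+\varepsilon)\beta\quad\text{on every }\Gamma_k^+.\tag{3.4}$$

For $a\in\mathbb R$ and $\eta\in[0,1]$, define
$$M_{a,\eta}(\mu):=\prod_{k\ge0}R(q^{-2k}\mu)^{\lfloor\tau(aq^k-\eta q^{\alpha k})\rfloor}.$$
Since $\alpha<2$, this is a meromorphic function on $\mathbb C$. Its zeros and poles lie inside the curves $\Gamma_k^-$, $k\ge0$. On $D'$ we have $\bigl|\ln|R(q^{-2k}\mu)|\bigr|\le C\ln(1+q^{-2k}|\mu|)$. Summing the rounding errors and the omitted terms with $k<0$ gives
$$\bigl|\ln|M_{a,\eta}|-aU_1+\eta U_\alpha\bigr|\le C\ln^2(2+|\mu|)\quad\text{on }D',\tag{3.5}$$
with $C$ independent of $\eta$.

We shall use Cauchy's formula in the following form, for either sign. Let $F$ be holomorphic on and outside the curves $\Gamma_k^\pm$, $k\ge0$. Suppose that $F(\zeta)=O(|\zeta|^{-2})$ on these curves and on the circles $q^{2k}\partial A$, $k\ge0$. Letting the circles tend to infinity and applying the spectral theorem, we obtain
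$$F(H)=\frac1{2\pi i}\sum_{k\ge0}\oint_{\Gamma_k^\pm}F(\zeta)(H-\zeta)^{-1}\,d\zeta.\tag{3.6}$$

**Lemma 3.5.** *Let $\delta>0$. There are $\omega,C>0$ and a bounded, boundedly invertible function $Q$ of $H$ with the following property. Let $F$ be meromorphic on $\mathbb C$, with poles only inside the curves $\Gamma_k^-$, $k\ge0$, and suppose that*
$$[F]:=\sup_{\zeta\in D'}(1+|\zeta|)^2|F(\zeta)|<\infty.$$
*Then, for all $x\in L_2(\Omega)$,*
$$\|1_{E_\delta}F(H)Qx\|\le C\,[F]\,\mathcal N(x),\qquad\mathcal N(x):=\int_0^\infty e^{-\omega t}\|1_ES(t)x\|\,dt.$$

*Proof.* By (3.6), it suffices to show $\|1_{E_\delta}(H-\zeta)^{-1}Qx\|\le C\mathcal N(x)$ uniformly for $\zeta\in\bigcup_{k\ge0}\Gamma_k^-$.

For such $\zeta$, the real part of $\zeta/(\zeta+q^{2k})$ has the sign of $|\zeta|^2+q^{2k}\operatorname{Re}\zeta$. So it is negative exactly for $k\ge j$, with some index $j$. Here $j\ge0$, because $q^{2j}>|\zeta|>q^{-2}$. The sequence $(L_k)$, extended by zero to $k<0$, is increasing. Therefore
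$$\operatorname{Re}\varphi(\zeta)\le L_j\operatorname{Re}\Phi(\zeta)\le-\omega,\qquad\omega:=L_0\min_{\Gamma^-}|\operatorname{Re}\Phi|>0.$$
Expanding the difference quotient $(\varphi(\mu)-\varphi(\zeta))/(\mu-\zeta)$ term by term now gives
$$(H-\zeta)^{-1}x=\sum_{k\ge0}\frac{L_kq^{3k}}{\zeta+q^{2k}}\,(H+q^{2k})^{-1}\int_0^\infty e^{t\varphi(\zeta)}S(t)x\,dt.\tag{3.7}$$

We choose $Q$ so that it localises all resolvents on the right-hand side at once. Let $\delta_k:=\delta_0q^{-k/2}$, where $\sum_k\delta_k=\delta/2$, and put
$$Q_k:=\operatorname{Id}-\frac{\cos(\delta_k\sqrt H)}{\cosh(\delta_kq^k)},\qquad Q:=\prod_{k\ge0}Q_k.$$
The numbers $1/\cosh(\delta_kq^k)$ are less than $1$ and summable. Thus the product converges in norm and is boundedly invertible. An elementary integration shows
$$Q_k(H+q^{2k})^{-1}=\int_0^{\delta_k}\frac{\sinh(q^k(\delta_k-s))}{q^k\cosh(q^k\delta_k)}\cos(s\sqrt H)\,ds.$$
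Hence $Q(H+q^{2k})^{-1}$ enlarges supports by at most $\delta/2$, and
$$1_{E_\delta}Q(H+q^{2k})^{-1}=1_{E_\delta}Q(H+q^{2k})^{-1}1_E.$$
The point $-1$ has positive distance from $\bigcup_{i\in\mathbb Z}\Gamma_i^-$, so $|\zeta+q^{2k}|\ge cq^{2k}$. Applying $1_{E_\delta}Q$ to (3.7), we obtain
$$\|1_{E_\delta}(H-\zeta)^{-1}Qx\|\le C\sum_{k\ge0}L_kq^{-k}\,\mathcal N(x).\qquad∎$$

The functional $\mathcal N$ involves all times. Analyticity reduces it to a finite interval.

**Lemma 3.6.** *Let $T_0>0$. If $\|S(T_0)x\|\le C\mathcal N(x)$ for all $x$, then $T_*\le T_0$.*

*Proof.* Let $T_1>T>T_0$. The part of $\mathcal N(x)$ with $t>T_1$ is at most $\omega^{-1}e^{-\omega T_1}\|S(T_0)x\|$. For large $T_1$ it can be absorbed, so that
$$\|S(T_0)x\|\le2C\int_0^{T_1}\|1_ES(t)x\|\,dt.\tag{3.8}$$

Suppose that (OBS) fails at time $T$. Then there are $x_j$ with $\|S(T_0)x_j\|=1$ and $\int_0^T\|1_ES(t)x_j\|\,dt\to0$. The functions
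$$z\mapsto\langle1_ES(z)x_j,S(\bar z)x_j\rangle$$
are holomorphic and bounded by $1$ on $\operatorname{Re}z>T_0$, and they tend to zero in $L_1(T_0,T)$. By Montel's theorem and the identity theorem, they tend to zero locally uniformly. Dominated convergence gives $\int_0^{T_1}\|1_ES(t)x_j\|\,dt\to0$, which contradicts (3.8). ∎

We can now prove the theorem. Step 1 follows the idea of deriving parabolic from hyperbolic observability [Rus73, Mil04]. Step 3 adapts the telescoping argument of [Mil10].

*Proof of Theorem 3.3.* On $(0,\infty)$ we have $\Phi(\mu)\asymp\sqrt\mu$. For every $j$ there is a constant $C_j$ with $L_j(\Phi-C_j)\le\varphi\le L_\infty\Phi$. Hence
$$\varphi(\mu)/\Phi(\mu)\to L_\infty\quad(\mu\to+\infty).\tag{3.9}$$

*Step 1. The upper bound in (b).* Let $s_0$ and $\delta$ satisfy (3.2). Fix $\varepsilon\in(0,1)$ and put $a:=s_0/(1-\varepsilon)$. For $0\le s\le s_0$, let
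$$F_s(\mu):=\cos(s\sqrt\mu)\,M_{-a,0}(\mu).$$
Since $|\cos(s\sqrt\mu)|\le e^{s\beta(\mu)}$, estimates (3.3) and (3.5) give $\sup_s[F_s]<\infty$. By (3.2) and Lemma 3.5,
$$\|M_{-a,0}(H)Qx\|\le C\mathcal N(x).$$

On $(0,\infty)$ we have $U_1\le(1+\varepsilon)\kappa_q\Phi$. If $T_0L_\infty>a(1+\varepsilon)\kappa_q$, then (3.5) and (3.9) show that $e^{-T_0\varphi}\le C|M_{-a,0}|$ on $[0,\infty)$. Since $Q$ is invertible, Lemma 3.6 gives $T_*\le T_0$. Now let $\varepsilon\to0$ and $s_0\to\sigma(E)$.

*Step 2. The lower bound in (b).* Let $0<TL_\infty<\kappa_q\rho(E)$. Choose $d\in(0,\rho(E))$ and $\varepsilon\in(0,1)$ such that $a:=d/(1+2\varepsilon)$ satisfies
$$TL_\infty<a(1-\varepsilon)\kappa_q.$$
With $f_\lambda$ from Lemma 2.4 and $\eta\in(0,1]$, we test (OBS) with $x:=M_{a,\eta}(H)f_\lambda$.

By dominated convergence, $q^{-k}\varphi(q^{2k}\,\cdot)\to L_\infty\Phi$ uniformly on the compact set $\Gamma^+\cup\partial A\subset D$. So $\operatorname{Re}\varphi$ is bounded below on the union of the curves $\Gamma_k^+$ and the circles $q^{2k}\partial A$, $k\ge0$. As $\eta>0$ and $\alpha>1$, formula (3.6) with the curves $\Gamma_k^+$ applies to $e^{-t\varphi}M_{a,\eta}$. For $0\le t\le T$, estimates (2.2) and (3.3)–(3.5) yield
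$$\|1_ES(t)x\|\le C\sum_{k\ge0}\oint_{\Gamma_k^+}\exp\bigl(-a\varepsilon\beta(\zeta)+C\ln^2(2+|\zeta|)\bigr)\,|d\zeta|\le C,$$
because $\beta(\zeta)\ge c|\zeta|^{1/2}$ on these curves. This bound is uniform in $\eta$ and $\lambda$.

Let $V/\Phi$ attain its maximum on $(0,\infty)$ at $\lambda_*^2$, and take $\lambda=q^k\lambda_*$. By continuity and homogeneity, there is a compact interval $I$ around $1$, independent of $k$, such that
$$aU_1(\mu)-T\varphi(\mu)\ge a(1-\varepsilon)V(\mu)-TL_\infty\Phi(\mu)\ge c\lambda\quad(\sqrt\mu\in\lambda I).$$
For large $k$, (2.3) and (3.5) then give
$$\liminf_{\eta\to0}\|S(T)x\|\ge\tfrac12\exp\bigl(c\lambda-C\ln^2(2+\lambda)\bigr).$$
This is unbounded as $k\to\infty$, so (OBS) fails at time $T$.

*Step 3. Proof of (a).* Here (3.2) need not hold. Instead we use that $\eta\mapsto M_{0,\eta}(H)$ dissipates like a semigroup of order $\alpha>1$.

Fix $\varepsilon=1/2$, and fix $\delta$ such that $E_\delta$ satisfies (UP). There is $d\ge1$ with
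$$\|w\|\le e^{d\lambda}\bigl(\|1_{E_\delta}w\|+\|(\operatorname{Id}-P_\lambda)w\|\bigr)\quad(\lambda\ge1,\ w\in L_2(\Omega)).\tag{3.10}$$
For $j\ge0$ and a constant $\Lambda\ge1$ to be chosen, put
$$m_j:=M_{0,2^{-j}},\qquad\lambda_j:=(2^j\Lambda)^{1/(\alpha-1)},\qquad X_j:=\|m_j(H)Qx\|.$$
Thus $2^{-j}\lambda_j^\alpha=\Lambda\lambda_j$. By (3.3) and (3.5),
$$[m_j]\le e^{C(1+j)^2}\le C'e^{\lambda_j}.$$
The same estimates give, for $\lambda\ge\lambda_j$,
$$\ln\frac{|m_j(\lambda^2)|}{|m_{j+1}(\lambda^2)|}\le-c\,2^{-j}\lambda^\alpha+C\lambda\le-(c\Lambda-C)\lambda,$$
with $c,C$ independent of $j$ and $\Lambda$. The ratio $\lambda_{j+1}/\lambda_j$ is constant. So we can fix $\Lambda$ so large that the last expression is at most $-3d\lambda_{j+1}$.

Apply (3.10) to $w=m_j(H)Qx$ with $\lambda=\lambda_j$. By Lemma 3.5,
$$X_j\le Ce^{2d\lambda_j}\mathcal N(x)+e^{d\lambda_j-3d\lambda_{j+1}}X_{j+1}.$$
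The numbers $Y_j:=e^{-3d\lambda_j}X_j$ therefore satisfy
$$Y_j\le Ce^{-d\lambda_j}\mathcal N(x)+Y_{j+1}.$$
They tend to zero, since $X_j\le[m_j]\,\|Qx\|$. Summation gives $X_j\le Ce^{3d\lambda_j}\mathcal N(x)$.

For $\lambda\le\lambda_j$, estimates (3.3) and (3.5) give $|m_j(\lambda^2)|\ge e^{-C\lambda_j}$. Hence
$$\|P_{\lambda_j}Qx\|\le Ce^{b_0\lambda_j}\mathcal N(x),$$
where $b_0$ depends only on $q$, $\Omega$ and $E$. With $b:=1+2^{1/(\alpha-1)}b_0$, we conclude
$$\|e^{-b\sqrt H}Qx\|\le\|P_{\lambda_0}Qx\|+\sum_{j\ge0}e^{-b\lambda_j}\|P_{\lambda_{j+1}}Qx\|\le C\mathcal N(x).$$
If $T_0L_\infty\min_{\mu>0}\Phi(\mu)/\sqrt\mu>b$, then $e^{-T_0\varphi(\mu)}\le Ce^{-b\sqrt\mu}$ by (3.9). Lemma 3.6 finishes the proof. ∎

## 4 Exact Minimal Times and Symbols of Prescribed Growth

We first give sets for which the two bounds in Theorem 3.3(b) coincide.

**Corollary 4.1.** *Let $\Omega\setminus E$ be a finite union of pairwise disjoint closed balls contained in $\Omega$, the largest of which has radius $\rho>0$. Let $\varphi$ be as in (3.1) with $L_\infty<\infty$. Then*
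$$T_*=\frac{\kappa_q\,\rho}{L_\infty}.$$

*Proof.* Since $\rho(E)=\rho$, it remains to show $\sigma(E)\le\rho$. We use the following special case of the geometric control theorem [BLR92]. Let $B$ be a ball of radius less than $s_0$, and let $B'$ be its intersection with a neighbourhood of $\partial B$. Then solutions $u$ of the Dirichlet wave equation in $B$, with data in $L_2\times H^{-1}$, satisfy
$$\|u(0)\|^2\le C\int_{-s_0}^{s_0}\|1_{B'}u(s)\|^2\,ds.$$

Let $s_0>\rho$, let $\delta$ be small, and put $w(s):=\cos(s\sqrt H)v$. For one of the removed balls $\overline B(y,\rho')$, take $B:=B(y,\rho'+3\delta)$ and $B':=B\cap E_\delta$. Choose $\chi\in C_c^\infty(B)$ equal to $1$ on $B(y,\rho'+2\delta)$.

Then $\chi w$ solves the wave equation in $B$ with source $w\Delta\chi-2\operatorname{div}(w\nabla\chi)$. The $H^{-1}(B)$-norm of this source is at most $C\|1_{E_\delta}w(s)\|$. Duhamel's formula, the quoted estimate and the evenness of $w$ give
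$$\|\chi v\|\le C\sup_{0\le s\le s_0}\|1_{E_\delta}w(s)\|.$$
The finitely many sets $\{\chi=1\}$ together with $E_\delta$ cover $\Omega$, so (3.2) follows. ∎

Next we show that both behaviours occur at almost the same growth rate, and that the smaller symbol can be the observable one. Recall that $L$ is *slowly varying* if $L(s\lambda)/L(\lambda)\to1$ as $\lambda\to\infty$ for every $s>0$.

**Corollary 4.2.** *Let $L\colon(0,\infty)\to[1,\infty)$ be increasing and slowly varying, with $\int_1^\infty\frac{d\lambda}{\lambda L(\lambda)}=\infty$, and let $\varepsilon\in(0,1)$. There are complete Bernstein functions $\varphi_1,\varphi_2$ such that*
$$(1-\varepsilon)\lambda L(\lambda)\le\varphi_2(\lambda^2)\le\varphi_1(\lambda^2)\le(1+\varepsilon)\lambda L(\lambda)$$
*for large $\lambda$, and such that the following holds for every solid, non-dense set $E$.*

*(a) The semigroup $e^{-t\varphi_1(H)}$ has $T_*=\infty$.*

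*(b) The semigroup $e^{-t\varphi_2(H)}$ has $T_*=0$ if $L$ is unbounded, and $0<T_*<\infty$ if $L$ is bounded.*

*Proof.* Monotonicity and slow variation give $L(s\lambda)/L(\lambda)\le C\max\{1,\sqrt s\}$ for $\lambda\ge1$. They also show that this ratio tends to $1$ locally uniformly in $s$. Hence the complete Bernstein function
$$\ell(\lambda):=L(0+)+\int_{(0,\infty)}\frac\lambda{\lambda+s}\,dL(s)=\int_0^\infty\frac{L(s\lambda)}{(1+s)^2}\,ds$$
satisfies $\ell(\lambda)/L(\lambda)\to1$. Put $\varphi_1(\mu):=\sqrt\mu\,\ell(\sqrt\mu)$. Then (a) follows from Example 2.2 and Theorem 2.1.

Define $\varphi_2$ by (3.1) with $L_k:=\theta L(q^k)$, where $\theta:=\bigl(\frac\pi{2\ln q}+1\bigr)^{-1}$. Then (b) follows from Theorem 3.3. As $\lambda\to\infty$,
$$\frac{\varphi_2(\lambda^2)}{\lambda L(\lambda)}=\theta\sum_{k\ge0}\frac{L(q^k)/L(\lambda)}{2\cosh(\ln\lambda-k\ln q)}=\theta\sum_{k\in\mathbb Z}\frac1{2\cosh(\ln\lambda-k\ln q)}+o(1).$$
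The last sum equals $\Phi(\lambda^2)/\lambda$. Its summand is unimodal with maximum $1/2$, so the sum differs from the corresponding integral $\frac\pi{2\ln q}$ by at most $1/2$. The main term thus lies in $[1-\frac32\theta,\,1-\frac12\theta]$. It remains to take $q$ close to $1$. ∎

**Example 4.3.** For $L\equiv1$ and $\Omega=\mathbb R^n$, the function $\varphi_1(\mu)=\sqrt\mu$ belongs to the Cauchy process. Its semigroup is not observable in any time from any non-dense set. The proof gives $\varphi_2(\mu)<\sqrt\mu$ for all $\mu>0$, so the second process dissipates less at every non-zero frequency. Nevertheless, its semigroup is observable from every solid set after a finite time.

**Remark 4.4.** Three questions are not decided here: whether (OBS) holds at $T=T_*$, the exact minimal time when $\rho(E)<\sigma(E)$, and whether Theorem 3.3(a) extends to thick sets which are not solid.
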